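\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\QED}{\hfill$\blacksquare$}

\title{Beyond the Precision Matrix:\\ Learning Sparse Graphs on Any Spectral Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Precision Neural Networks (PNNs) filter data on the inverse covariance, which has the eigenvectors of the covariance and is often sparse. However, every strictly monotone function of the covariance has these eigenvectors, and in models such as heat diffusion the sparse one is neither the covariance nor its inverse. We study Gaussian data with covariance $h(S_0)$, where $h$ is \emph{any smooth, strictly monotone filter} and $S_0$ is an unknown graph with $N$ nodes and degree $d$. We give a polynomial-time alternating algorithm that, from $T\gtrsim d^3\log^2N$ samples, estimates $S_0$ in spectral norm at the minimax rate $d\sqrt{\log N/T}$. It needs no incoherence or correlation decay condition. When $h$ is unknown, \emph{estimating the graph and the filter jointly} yields consistent PNNs in the same regime. Finally, we identify what is special about the precision matrix. Edge weights can be estimated at the rate $\sqrt{\log N/T}$ for all $T\gtrsim d^2\log N$ if and only if, up to affine changes, the graph is the covariance or the precision. For every non-rational filter, the threshold is $d^4$ up to logarithmic factors.
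\end{abstract}

\section{Introduction}
Learning on a graph inferred from data requires a choice of the matrix that serves as the graph. CoVariance Neural Networks (VNNs)~\cite{vnn} use the covariance. Cavallo, Rey, Marques and Isufi~\cite{pnn} introduced Precision Neural Networks (PNNs), arguing that the inverse covariance gives access to the same principal components through a sparser graph. For $N$ variables, $T$ samples and $s$ edges, their estimation bound and the later stability bounds in~\cite{jointpnn} are of order at least $\sqrt{(N+s)\log N/T}$, which is informative only when $T\gg N$. Moreover, the argument for the precision applies equally to any monotone function of the covariance. If signals diffuse over a network, the sparse matrix is the logarithm of the covariance, and the covariance and precision are both dense. This raises two questions. Is sparsity on \emph{some} spectral scale, possibly unknown, enough to learn from few samples? And does the precision have any statistical advantage over the other scales?

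The regime $T\ll N$ is well understood on two scales. Sparse covariances are estimated by thresholding~\cite{bl,cz}, and sparse precisions by column-wise regressions~\cite{clime,rszz,jvdg}. Both approaches use equations that are linear in the covariance, which a general scale does not provide. Graph learning from filtered signals treats general scales~\cite{segarra,thanou,egilmez,han}, typically through the eigenvectors of the sample covariance or by fitting a filter model. In statistics, Zwiernik~\cite{zwiernik} develops convex estimators for general matrix link functions. The closest work is that of Battey~\cite{battey}, who proposed estimation on a given or estimated sparsity scale by transforming a pilot covariance estimate and thresholding it. This needs the transformed pilot to be entrywise accurate, which does not follow from entrywise accuracy of the pilot (Section~\ref{sec:model}). For a related matrix function arising in quantum Gaussian states, a local inversion argument gives logarithmic dependence on $N$ at fixed degree~\cite{frs}. To our knowledge, these works give neither the minimax rate nor a sample size polynomial in the degree and $\log N$ for general filters under spectral assumptions alone.

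We answer both questions. The main idea is to split the estimation error into a part with small spectral norm and an exceptional part measured in nuclear norm. A convex step makes the exceptional part small in Frobenius norm, and a Newton correction squares it. Since the nuclear norm of a square is a squared Frobenius norm, the exceptional part contracts geometrically from a trivial initialization. Our contributions are the following.

\smallskip
\noindent\textbf{(C1)} For every smooth, strictly monotone filter, we estimate a graph of degree $d$ in polynomial time and at the minimax spectral-norm rate, once $T\gtrsim d^3\log^2N$.

\noindent\textbf{(C2)} We estimate the graph and a nonparametric filter jointly. This gives stable PNNs for $T\ll N$ without knowing which function of the covariance is sparse.

\noindent\textbf{(C3)} We prove that edges are polynomially harder to estimate on every scale other than the covariance and precision scales. For non-rational filters, we determine the entrywise minimax rate up to a logarithm.

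\section{Sparse Graphs on a Spectral Scale}\label{sec:model}

\head{Preliminaries.}
We observe i.i.d.\ vectors $x_1,\dots,x_T\sim\mathcal N(0,C_0)$ in $\mathbb R^N$, $N\ge2$, and write $\Theta_0=C_0^{-1}$ and
\[
\tau=\sqrt{\log N/T}.
\]
The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\langle A,B\rangle=\tr(A^\top B)$. Scalar functions act on symmetric matrices through their eigenvalues. If $A$ has spectral projectors $P_x$, the derivatives of $A\mapsto f(A)$ are given by the Daleckii--Krein formulas
\begin{equation}\label{eq:dk}
Df(A)[E]=\sum_{x,z}f[x,z]P_xEP_z,\qquad
\tfrac12D^2f(A)[E,E]=\sum_{x,y,z}f[x,y,z]P_xEP_yEP_z,
\end{equation}
where $f[x,z]$ and $f[x,y,z]$ are divided differences.

\head{Model definition.}
For $1\le d\le N$, let $\mathcal S_d$ be the set of symmetric $N\times N$ matrices with $\|S\|_2\le1$ and at most $d$ nonzero entries per row. Fix $\kappa>1$. Let $\mathcal H$ be the set of $h\in C^4[-1,1]$ with $h,h'\ge1/\kappa$ and $|h^{(j)}|\le\kappa$ for $0\le j\le4$. The model is
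\begin{equation}\label{eq:model}
C_0=h(S_0),\qquad S_0\in\mathcal S_d,\quad h\in\mathcal H.
\end{equation}
Decreasing filters are covered by changing the sign of $S_0$. Unless stated otherwise, $K$ and $c$ are positive constants that depend only on $\kappa$ and may change between occurrences.

We extend each $h\in\mathcal H$ to $\mathbb R$ so that $h'\ge c$ and $h(s)-s$ is supported in $[-K,K]$ with $C^4$ norm at most $K$. To do so, extend $h'$ to a positive function that equals one far from the origin and has the required integral on each side. The inverse $g=h^{-1}$ then has the same properties.

\head{Connection to VNNs and PNNs.}
The matrices $S_0$, $C_0$ and $\Theta_0$ have the same eigenspaces, so any covariance or precision filter is a spectral filter on $S_0$. The choice $h(s)=2+s$ gives a sparse covariance, and $h(s)=1/(2-s)$ gives a sparse precision. For suitable $\kappa$, the model also contains heat diffusion $h(s)=e^{ts}$, Mat\'ern-type fields $h(s)=(2-s)^{-\nu}$, and any of these observed in white noise.

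\head{Obstacles in high dimension.}
Entrywise accuracy does not survive the map $g$. Take $h=\exp$, $S_0=0$, and a symmetric orthogonal matrix $O$ with entries $\pm N^{-1/2}$. The pilot $I+O/2$ is within $N^{-1/2}$ of $C_0$ in every entry, but the diagonal entries of its logarithm tend to $\frac12\log\frac34\neq0$.

Nor is it enough that $h$ is close to a polynomial, which makes $C_0$ close to a sparse matrix. Let $A$ be the adjacency matrix of a $3$-regular expander and $S_0=\operatorname{diag}(w)A\operatorname{diag}(w)/3$ with $w\in\{\pm1\}^N$. There is a fixed smooth nondecreasing filter with $h(S_0)=I+ww^\top/N$, and estimating this spiked covariance in spectral norm takes order $N$ samples. Thus the lower bound on $h'$ cannot be dropped.

\section{Estimation of the Graph and the Filter}

We first treat a known filter and then estimate the filter as well.

\subsection{Alternating Optimization}
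Let $k_*=\lceil2\log_2N\rceil$. We set aside $\lfloor T/4\rfloor$ observations with sample covariance $C$. From the rest we form disjoint batches with sample covariances $C^{(k)}$ and sizes
\[
n_k=\big\lfloor\tfrac T4\max\{1/k_*,\,2^{k-k_*}\}\big\rfloor,\qquad k=1,\dots,k_*.
\]
For a constant $K_0$ depending on $\kappa$, define
\[
\tau_k=\sqrt{\log N/n_k},\qquad \theta=K_0d^{3/2}\tau_1,\qquad b_k=2dN\theta^{k-1},\qquad \|Z\|_\#=\|Z\|_1+d\|Z\|_*.
\]
Starting from $S^{(1)}=0$, round $k$ consists of three steps.

\head{Step 1.} With $H'=h$, we set $\tilde S=S^{(k)}+\hat Z$, where
\begin{equation}\label{eq:step1}
\hat Z=\operatorname*{argmin}_{Z=Z^\top,\ \|Z\|_\#\le b_k}\ \tr H(S^{(k)}+Z)-\langle C,Z\rangle .
\end{equation}
This is a convex Bregman objective of the kind studied in~\cite{zwiernik}. On the precision scale it is the log-determinant loss of the graphical Lasso, as long as the spectrum stays in $[-1,1]$. Note that the constraint acts on the increment $Z$.

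\head{Step 2.} We apply a Newton correction with a fresh batch,
\begin{equation}\label{eq:step2}
G=\tilde S+Dg\big(h(\tilde S)\big)\big[C^{(k)}-h(\tilde S)\big].
\end{equation}
By~\eqref{eq:dk}, this takes one eigendecomposition. On the precision scale it is the de-biasing step described in~\cite{jvdg}.

\head{Step 3.} We prune $G$ greedily. We visit the pairs $i\le j$ in decreasing order of $|G_{ij}|$, and keep the entries $(i,j)$ and $(j,i)$ if rows $i$ and $j$ both have fewer than $d$ kept entries. Setting all other entries to zero gives $S^{(k+1)}$.

\begin{algorithm}[t]
\caption{Graph estimation on the scale $h$}\label{alg}
\begin{algorithmic}[1]
\State $S^{(1)}\gets0$
\For{$k=1,\dots,k_*$}
\State $\tilde S\gets S^{(k)}+\hat Z$, with $\hat Z$ from~\eqref{eq:step1}
\State $G\gets\tilde S+Dg(h(\tilde S))[C^{(k)}-h(\tilde S)]$
\State $S^{(k+1)}\gets\operatorname{prune}(G,d)$
\EndFor
\State Return $\hat S=S^{(k_*+1)}$
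\end{algorithmic}
\end{algorithm}

\smallskip
The analysis only requires solving~\eqref{eq:step1} to Frobenius accuracy $\sqrt{\tau_kb_k}$. Hence Algorithm~\ref{alg} runs in time polynomial in $N$ and $T$, given routines that evaluate $H$, $h$ and $h'$.

\subsection{Theoretical Analysis}
Our first result allows a small misspecification, which is needed when the filter is unknown.

\begin{theorem}\label{th:upper}
There are constants $K_0,K$ such that the following holds. Let $h\in\mathcal H$, $S_0\in\mathcal S_d$ and $\|C_0-h(S_0)\|_2\le\tau$. If $T\ge Kd^3\log^2N$, then with probability at least $1-1/N$ the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:upper}
\|\hat S-S_0\|_2\le Kd\sqrt{\frac{\log N}{T}},\qquad
\|\hat S-S_0\|_\infty\le K\left(\sqrt{\frac{\log N}{T}}+\frac{d^2\log N}{T}\right).
\end{equation}
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:upper}.

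\smallskip
The spectral rate is the one known for sparse covariance and precision matrices~\cite{cz,rszz}, and it now holds on every scale in $\mathcal H$. Thresholding $\hat S$ at the entrywise bound returns no false edge, and it returns every edge whose weight exceeds twice that bound in magnitude. The graph may be an expander, the weights may have any signs, and $C_0$ may have large absolute row sums.

Now suppose we only know that $h$ belongs to a family $\mathcal F\subseteq\mathcal H$. Let $h_1,\dots,h_M\in\mathcal H$ be a $\delta$-net of $\mathcal F$ in the supremum norm on $[-1,1]$. We run Algorithm~\ref{alg} with each $h_a$ on the first $\lfloor\delta^{-2}\log N\rfloor$ observations, obtaining $\hat S_a$ and $\hat C_a=h_a(\hat S_a)$. We then apply a minimum distance rule in the manner of Yatracos~\cite{yatracos}. Let $\mathcal V$ contain, for each pair $a,b$, a unit vector $v$ with $|v^\top(\hat C_a-\hat C_b)v|=\|\hat C_a-\hat C_b\|_2$. With $C'$ the sample covariance of the remaining observations, we return the pair $(\hat h,\hat S)=(h_a,\hat S_a)$ that minimizes $\max_{v\in\mathcal V}|v^\top(\hat C_a-C')v|$.

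\begin{theorem}\label{th:joint}
Assume~\eqref{eq:model} with $h\in\mathcal F$. Let $\sqrt2\tau\le\delta\le c(d^3\log N)^{-1/2}$ and $\log M\le cT$. With probability at least $1-2/N$,
\[
\varepsilon:=\|\hat h(\hat S)-C_0\|_2\le K\big(d\delta+\sqrt{\log M/T}\big).
\]
In particular, for $\mathcal F=\mathcal H$ and $T\ge Kd^3\log^2N$, a suitable net gives
\[
\varepsilon\le K\big(d\sqrt{\log N/T}+d^{1/9}T^{-4/9}\big).
\]
\end{theorem}

Recall that a PNN $\Phi(x,\Theta)$ alternates banks of polynomial filters in $\Theta$ with a pointwise activation $\sigma$ and ends with a readout~\cite{pnn}. We take $\sigma$ and the readout to be Lipschitz, with $\sigma(0)=0$.

\begin{corollary}\label{cor}
If $\varepsilon\le1/(2\kappa)$ and $\hat\Theta=\hat h(\hat S)^{-1}$, then, simultaneously for all inputs $x$ and all PNNs,
\[
\|\Phi(x,\hat\Theta)-\Phi(x,\Theta_0)\|_2\le K_\Phi\,\varepsilon\,\|x\|_2 .
\]
Here $K_\Phi$ depends on $\kappa$, the filter banks and the two Lipschitz constants, but not on $N$.
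\end{corollary}
\noindent\textbf{Proof.} Both statements are proved in Appendix~\ref{app:joint}.

\smallskip
Thus the population PNN is approximated by spectral filters on a learned graph of degree $d$, even if $C_0$ and $\Theta_0$ are dense and $T$ is polylogarithmic in $N$. The bound is uniform, so the network weights may be trained on the same data. Not knowing $h$ costs only a constant factor while $T\le d^{16}\log^9N$. The running time is polynomial in $N$, $T$ and $M$. For polynomial filters of fixed order, $M=\delta^{-O(1)}$, and for the full class, $\log M\le K\delta^{-1/4}$.

With $h$ unknown, $S_0$ itself need not be identifiable, since a polynomial of a sparse matrix can also be sparse. The estimate $\hat S$ is within $K\varepsilon$ of $\hat h^{-1}(C_0)$, an increasing function of $S_0$.

\section{Fundamental Limits}
We now ask whether~\eqref{eq:upper} can be improved. In this section $h\in\mathcal H$ is fixed and known, and constants may depend on $h$. We call an error level \emph{unavoidable} if, for every estimator, there is $S_0\in\mathcal S_d$ for which the error reaches that level with probability at least $1/4$ under~\eqref{eq:model}. A filter is \emph{M\"obius} if it is a ratio of two affine functions. Up to affine changes of $S_0$ and $C_0$, the M\"obius filters are exactly the covariance and precision scales.

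\begin{theorem}\label{th:lower}
Let $N\ge Kd^4$.
\begin{enumerate}
\item[(a)] If $T\ge d^2\log^2N$, then spectral error $cd\sqrt{\log N/T}$ and entrywise error $c\sqrt{\log N/T}$ are unavoidable.
\item[(b)] If $h$ is not M\"obius, $d\ge K$ and $T\ge d^{9/4}$, then error $cd^{3/2}/T$ is unavoidable for the single edge weight $[S_0]_{12}$.
\item[(c)] If $h$ is not a rational function, $d\ge K$ and $T\ge d^3$, then error $cd^2/T$ is unavoidable for $[S_0]_{12}$.
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:lower}.

\smallskip
Part (a) shows that the spectral rate of Theorem~\ref{th:upper} is minimax for every filter. Parts (a) and (c) show that, for non-rational filters, the entrywise rate is minimax up to the factor $\log N$ in its second term. That term is therefore intrinsic to the problem, and the next statement shows that it disappears on the M\"obius scales. The statement is known for the precision matrix~\cite{rszz}, and we adapt the standard argument~\cite{clime,jvdg} in Appendix~\ref{app:mobius}.

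\begin{proposition}\label{prop}
If $h$ is M\"obius and $T\ge Kd^2\log N$, some estimator has entrywise error at most $K\sqrt{\log N/T}$ with probability at least $1-1/N$, for every $S_0\in\mathcal S_d$.
\end{proposition}

By Theorem~\ref{th:lower}(b), the conclusion of Proposition~\ref{prop} \emph{characterizes} the M\"obius filters, as summarized in Table~\ref{tab}. The reason lies in the second-order effect of edges that are too weak to detect. By~\eqref{eq:dk}, this effect is equivalent to a change of the graph with kernel $h[x,y,z]/h[x,z]$. For a M\"obius filter the kernel depends on $y$ alone, so weak edges bias only the rows that they touch. For any other filter the bias spreads through the graph, and many weak edges can combine to imitate one stronger edge elsewhere.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Filter & Attainable when & Unattainable when\\
\midrule
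M\"obius (covariance, precision) & $T\gtrsim d^2\log N$ & --\\
Other rational filters & $T\gtrsim d^4\log N$ & $d^{9/4}\le T\ll d^3/\log N$\\
Non-rational (e.g., heat kernel) & $T\gtrsim d^4\log N$ & $d^3\le T\ll d^4/\log N$\\
\bottomrule
\end{tabular}
\caption{Sample sizes for the entrywise rate $\sqrt{\log N/T}$, when $\log N\le d\le cN^{1/4}$.}\label{tab}
\end{table}

\section{Conclusion}
Sparsity on any smooth monotone spectral scale suffices to learn a graph, and the PNNs built on it, from a number of samples polynomial in the degree and $\log N$. All scales share the same minimax spectral rate in this regime, whereas single edges are easier to estimate on the covariance and precision scales. We do not know whether the spectral rate is attainable for general filters when $T$ lies between $d^2\log N$ and $d^3\log^2N$. It also remains open to remove the logarithmic gap in the entrywise rate, to avoid the search over a net of filters, and to quantify how much task labels can lower these sample sizes.

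\appendix

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
We start with standard bounds for matrix functions and an analysis of the pruning step. We write $\|\cdot\|_{(p)}$ for the Schatten $p$-norm.

\begin{lemma}\label{lem:calc}
Let $f\in\{h,g\}$, $1\le j\le3$, and $1/p=\sum_{i\le j}1/p_i$ with all exponents in $[1,\infty]$. For symmetric matrices of any size,
\[
\|D^jf(A)[E_1,\dots,E_j]\|_{(p)}\le K\prod_{i\le j}\|E_i\|_{(p_i)},\qquad
\langle h(A)-h(B),A-B\rangle\ge c\|A-B\|_F^2 .
\]
In particular, $f$ is $K$-Lipschitz in the spectral and Frobenius norms.
\end{lemma}
\noindent\textbf{Proof.}
Write $f(s)=s+\int\varphi(t)e^{\mathrm its}dt$. Plancherel's identity and Cauchy--Schwarz give $\int(1+|t|)^3|\varphi(t)|dt\le K$. By Duhamel's formula, the $j$-th derivative of $A\mapsto e^{\mathrm itA}$ is $(\mathrm it)^j$ times an average of products of $E_1,\dots,E_j$, in some order, with unitary matrices. H\"older's inequality gives the first bound. If $(\lambda_a,u_a)$ and $(\mu_b,v_b)$ are the eigenpairs of $A$ and $B$, the inner product equals $\sum_{a,b}(h(\lambda_a)-h(\mu_b))(\lambda_a-\mu_b)(u_a^\top v_b)^2$. The second bound follows from $h'\ge c$. \QED

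\begin{lemma}\label{lem:prune}
Let $G=S_0+W+R_0+R_1$ be symmetric, with $S_0\in\mathcal S_d$, and let $S^+=\operatorname{prune}(G,d)$. Then $\|S^+-S_0\|_\infty\le2\|G-S_0\|_\infty$, and $S_0-S^+=A+Z$ for symmetric $A,Z$ with
\[
\|A\|_2\le8d\|W\|_\infty+6\sqrt d\,\|R_0\|_2,\qquad \|Z\|_\#\le14d^{3/2}\|R_1\|_* .
\]
\end{lemma}
\noindent\textbf{Proof.}
Let $\Xi=G-S_0$, and let $\Omega$ be the union of the kept positions and the support of $S_0$. It has at most $2d$ positions in each row and column. Write $Y_i$ for row $i$ of a matrix $Y$, and $Y^\Omega$ for its restriction to $\Omega$. If $Y$ is supported on $\Omega$, then $\|Yv\|_2^2\le\sum_i\|Y_i\|_2^2\sum_{j:(i,j)\in\Omega}v_j^2$, so
\begin{equation}\label{eq:rows}
\|Y\|_2\le\sqrt{2d}\,\max_i\|Y_i\|_2 .
\end{equation}
Taking for $Y$ the matrix $R_1^\Omega$ with its nonzero rows normalized gives
\begin{equation}\label{eq:rowsum}
\sum_i\|(R_1^\Omega)_i\|_2=\langle Y,R_1\rangle\le\sqrt{2d}\,\|R_1\|_* .
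\end{equation}

Assign each discarded pair in the support of $S_0$ to one of its rows that was full when the pair was visited. If $r\ge1$ pairs are assigned to row $i$, then at least $r$ of the $d$ kept positions in that row lie outside the support of $S_0$. We can therefore match the assigned positions $(i,j)$ to distinct kept positions $(i,j')$ with $[S_0]_{ij'}=0$ and $|G_{ij}|\le|G_{ij'}|$. This gives
\[
|[S_0]_{ij}|\le|\Xi_{ij}|+|\Xi_{ij'}| .
\]
On kept positions the error is $|\Xi_{ij}|$, so the entrywise claim follows.

Write $S_0-S^+=B+B^\top$ by placing each discarded pair in its assigned row and each kept pair in one of its rows, halving diagonal entries. Then $B$ is supported on $\Omega$, and
\[
\|B_i\|_2\le2\|\Xi^\Omega_i\|_2\le2\big(\sqrt{2d}\,\|W\|_\infty+\|R_0\|_2\big)+2\|(R_1^\Omega)_i\|_2 .
\]
Split each row into two scalar multiples of itself, $B_i=B_i'+B_i''$, whose norms are bounded by the two terms on the right. Set $A=B'+B'^\top$ and $Z=B''+B''^\top$. The bound on $A$ follows from~\eqref{eq:rows}. The bound on $Z$ follows from~\eqref{eq:rowsum}, since $\|B''\|_*\le\sum_i\|B''_i\|_2$ and $\|B''\|_1\le\sqrt{2d}\sum_i\|B_i''\|_2$. \QED

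\head{Sampling error.}
Let $C_n$ be a sample covariance of $n$ observations and let $Y$ be fixed. Bernstein's inequality for Gaussian quadratic forms gives
\begin{equation}\label{eq:bern}
\mathbb P\big(|\langle Y,C_n-C_0\rangle|>K\|Y\|_F\sqrt{t/n}\big)\le2e^{-t},\qquad1\le t\le n.
\end{equation}
In round $k$, put $\tilde C=h(\tilde S)$ and $W_k=Dg(\tilde C)[C^{(k)}-h(S_0)]$. The matrix $\tilde C$ is independent of batch $k$. Conditionally on $\tilde C$, each entry of $Dg(\tilde C)[C^{(k)}-C_0]$ has the form $\langle Y,C^{(k)}-C_0\rangle$ with $\|Y\|_F\le K$, by Lemma~\ref{lem:calc}. Also $\|Dg(\tilde C)[C_0-h(S_0)]\|_2\le K\tau$. A union bound with $t=7\log N$ shows that, with probability at least $1-1/N$,
\begin{equation}\label{eq:event}
\|C-h(S_0)\|_\infty\le K\tau,\qquad\|W_k\|_\infty\le K\tau_k\quad\text{for all }k\le k_* .
\end{equation}
The rest of the proof is deterministic on this event. The batch sizes give $\tau\le\tau_{k+1}\le\tau_k\le2\tau_{k+1}$, $\tau_1\le K\tau\sqrt{\log N}$ and $\tau_{k_*}\le K\tau$. We set $\tau_{k_*+1}=\tau_{k_*}$.

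\head{Induction hypothesis.}
For a constant $\Lambda\ge1$ chosen below, we show that there are symmetric $A_k,Z_k$ with
\begin{equation}\label{eq:ind}
S_0-S^{(k)}=A_k+Z_k,\qquad\|A_k\|_2\le\eta_k:=\Lambda d\tau_k,\qquad\|Z_k\|_\#\le b_k .
\end{equation}
For $k=1$, take $A_1=0$ and $Z_1=S_0$. Now assume~\eqref{eq:ind} in round $k$. Until $\Lambda$ is chosen, the constants $K$ do not depend on $\Lambda$ or $K_0$.

\head{Step 1.}
Let $E=\hat Z-Z_k$, so that $\tilde S=S_0-A_k+E$ and $\|E\|_\#\le2b_k$. Since $Z_k$ is feasible in~\eqref{eq:step1}, optimality gives $\langle h(\tilde S)-C,E\rangle\le0$. By Lemma~\ref{lem:calc} and~\eqref{eq:event},
\begin{align*}
c\|E\|_F^2&\le\langle h(\tilde S)-h(S_0-A_k),E\rangle\\
&\le\langle C-h(S_0),E\rangle+\langle h(S_0)-h(S_0-A_k),E\rangle
\le K\tau_k\|E\|_1+K\eta_k\|E\|_* .
\end{align*}
Hence $\|E\|_F^2\le K\nu_k$, where $\nu_k=\Lambda\tau_kb_k$. Only this bound is used below, and it survives an optimization error of Frobenius norm $\sqrt{\tau_kb_k}$.

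\head{Step 2.}
Write $F=h(S_0)-\tilde C=F_1+F_2$ with $F_1=h(S_0)-h(S_0-A_k)$. Lemma~\ref{lem:calc} gives $\|F_1\|_2\le K\eta_k$ and $\|F_2\|_F^2\le K\nu_k$. Taylor's formula for $g$ at $\tilde C$ yields
\[
G-S_0=W_k-Q[F,F],\qquad Q=\int_0^1(1-t)\,D^2g(\tilde C+tF)\,dt .
\]
Applying Lemma~\ref{lem:calc} with three choices of exponents,
\[
\|Q[F_1,F_1]\|_2\le K\eta_k^2,\qquad\|Q[F_1,F_2]\|_F^2\le K\eta_k^2\nu_k,\qquad\|Q[F_2,F_2]\|_*\le K\nu_k .
\]
Split $Q[F_1,F_2]$ according to whether its eigenvalues exceed $\eta_k^2$ in modulus. The part with large eigenvalues has nuclear norm at most $\|Q[F_1,F_2]\|_F^2/\eta_k^2\le K\nu_k$. Therefore
\begin{equation}\label{eq:split}
G=S_0+W_k+R_0+R_1,\qquad\|R_0\|_2\le K\eta_k^2,\qquad\|R_1\|_*\le K\nu_k .
\end{equation}

\head{Step 3.}
Lemma~\ref{lem:prune} gives $S_0-S^{(k+1)}=A_{k+1}+Z_{k+1}$ with
\[
\|A_{k+1}\|_2\le K_1d\tau_k\big(1+\Lambda^2d^{3/2}\tau_1\big),\qquad
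\|Z_{k+1}\|_\#\le K_1\Lambda d^{3/2}\tau_1\,b_k,
\]
where $K_1\ge1$ depends only on $\kappa$. Choose $\Lambda=4K_1$ and $K_0=K_1\Lambda$. If $T\ge Kd^3\log^2N$ with $K$ large enough, then $\Lambda^2d^{3/2}\tau_1\le1$ and $\theta\le1/2$. We obtain $\|A_{k+1}\|_2\le2K_1d\tau_k\le\eta_{k+1}$ and $\|Z_{k+1}\|_\#\le\theta b_k=b_{k+1}$, which closes the induction.

\head{Final bound.}
Since $2^{k_*}\ge N^2$, we have $b_{k_*}\le8d\theta/N\le Kd^2\tau$. Applying~\eqref{eq:ind} with $k=k_*+1$ gives
\[
\|\hat S-S_0\|_2\le\eta_{k_*+1}+b_{k_*+1}/d\le Kd\tau .
\]
In the last round, $\eta_{k_*}^2+\nu_{k_*}\le Kd^2\tau^2$, so~\eqref{eq:split} gives $\|G-S_0\|_\infty\le K(\tau+d^2\tau^2)$. The entrywise claim of Lemma~\ref{lem:prune} completes the proof. \QED

\section{Proofs of Theorem~\ref{th:joint} and Corollary~\ref{cor}}\label{app:joint}
Let $T'=\lfloor\delta^{-2}\log N\rfloor$. The assumptions give $Kd^3\log^2N\le T'\le T/2$ and $\delta\le\sqrt{\log N/T'}\le2\delta$. Some index $a$ satisfies $\|h_a(S_0)-C_0\|_2\le\delta$. For this index, Theorem~\ref{th:upper} and Lemma~\ref{lem:calc} give $\|\hat C_a-C_0\|_2\le Kd\delta$ with probability at least $1-1/N$.

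Write $|Y|_{\mathcal V}=\max_{v\in\mathcal V}|v^\top Yv|$. The set $\mathcal V$ has at most $M^2$ elements and is independent of $C'$. By~\eqref{eq:bern}, $|C'-C_0|_{\mathcal V}\le K\sqrt{\log(MN)/T}$ with probability at least $1-1/N$. If $b$ is the selected index, then
\[
\|\hat C_b-\hat C_a\|_2=|\hat C_b-\hat C_a|_{\mathcal V}\le2|\hat C_a-C'|_{\mathcal V}\le2\|\hat C_a-C_0\|_2+2|C'-C_0|_{\mathcal V}.
\]
This proves the first bound. A bounded subset of $C^4[-1,1]$ has a $\delta$-net with $\log M\le K\delta^{-1/4}$~\cite{kt}. The second bound follows by taking $\delta=\max\{\sqrt2\tau,(d^2T)^{-4/9}\}$, which is admissible when $T\ge Kd^3\log^2N$.

For the corollary, $C_0\succeq I/\kappa$ implies $\|\hat\Theta\|_2\le2\kappa$ and $\|\hat\Theta-\Theta_0\|_2\le2\kappa^2\varepsilon$. Telescoping gives $\|\hat\Theta^j-\Theta_0^j\|_2\le j\kappa(2\kappa)^j\varepsilon$. Each filter bank therefore has bounded operator norm and changes by $O(\varepsilon)$, with constants independent of $N$. Induction over the layers gives the claim. \QED

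\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
As in~\cite{cz,rszz}, we use mixtures over randomly placed weak edges. Let $\mathbb P_C$ be the law of $T$ samples from $\mathcal N(0,C)$. We need two standard facts. First, if the eigenvalues of $C$ and $C'$ lie in $[c,K]$, then
\begin{equation}\label{eq:kl}
\KL(\mathbb P_C\|\mathbb P_{C'})\le KT\|C-C'\|_F^2 .
\end{equation}
Second, let $C=\bar C^{1/2}(I+\Gamma)\bar C^{1/2}$ for a random symmetric $\Gamma$ with $\|\Gamma\|_2\le1/2$, and let $\Gamma'$ be an independent copy. Gaussian integration and the power series of $\log\det$ give
\begin{equation}\label{eq:chi}
1+\chi^2(\E\,\mathbb P_C\|\mathbb P_{\bar C})=\E\det(I-\Gamma\Gamma')^{-T/2}
\le\E\exp\Big(\tfrac T2\langle\Gamma,\Gamma'\rangle+\tfrac T2\|\Gamma\Gamma'\|_F^2\Big).
\end{equation}
In the last expression, $\Gamma$ and $\Gamma'$ may be restricted to any index set containing all rows that are nonzero in both. Indeed, this restriction preserves every $\tr(\Gamma\Gamma')^j$.

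\subsection{Part (a)}
Let $n=d\lfloor N/(2d)\rfloor$. Take $n$ left nodes and $n$ right nodes, and divide each side into $d$ equal groups. Join every left group to every right group by an independent uniform perfect matching, and let $A$ be the $n\times n$ biadjacency matrix. Two distinct columns have no common neighbor if they are in the same group, and $\operatorname{Bin}(d,d/n)$ common neighbors otherwise. Hence $\E\|A^\top A\|_F^2\le3nd^2$. We condition on $\|A^\top A\|_F^2\le6nd^2$, an event of probability at least $1/2$.

Let $w$ be uniform in $\{\pm1\}^n$ and let $\beta^2=\epsilon\tau^2$ for a small constant $\epsilon$. Let $S$ be symmetric with left-right block $\beta A\operatorname{diag}(w)$ and no other edges. Then $S\in\mathcal S_d$ and $\|S\|_2\le\beta d\le\sqrt\epsilon$. Since $T\ge d^2\log^2N$, we also have $T\|S^2\|_F^2\le K\epsilon^2n$.

For fixed $w$, let $\mathbb M_w$ and $\mathbb L_w$ be the mixtures over $A$ of $\mathbb P_{h(S)}$ and $\mathbb P_{h(0)I+h'(0)S}$, and let $\mathbb P_0=\mathbb P_{h(0)I}$. The two covariances differ by at most $K\|S^2\|_F$ in Frobenius norm. By convexity and~\eqref{eq:kl}, $\KL(\mathbb M_w\|\mathbb L_w)\le K\epsilon^2n$.

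Before conditioning, $\langle A,A'\rangle$ is a sum of $d^2$ independent fixed-point counts of uniform permutations, so $\E e^{t\langle A,A'\rangle}\le\exp(d^2e^t)$ for $t\ge0$. Using~\eqref{eq:chi} and $\|SS'\|_F^2\le\|S^2\|_F\|S'^2\|_F$,
\[
\log\big(1+\chi^2(\mathbb L_w\|\mathbb P_0)\big)\le\log4+d^2N^{K\epsilon}+K\epsilon^2n .
\]
The Donsker--Varadhan inequality, applied to $\log(d\mathbb L_w/d\mathbb P_0)$, now gives
\[
\KL(\mathbb M_w\|\mathbb P_0)\le2\KL(\mathbb M_w\|\mathbb L_w)+\log\big(1+\chi^2(\mathbb L_w\|\mathbb P_0)\big)\le n/100
\]
for $\epsilon$ small and $N\ge Kd^4$. This bounds the mutual information between $w$ and the data. A Hamming ball of radius $n/4$ has uniform measure at most $e^{-n/8}$. By Fano's inequality, every estimate of $w$ makes more than $n/4$ errors with probability at least $1/2$.

Let $u$ be the normalized indicator of the left nodes. On the right nodes, $Su=\beta dw/\sqrt n$. If $\|\hat S-S\|_2\le\beta d/2$, then the signs of $\hat Su$ recover $w$ with at most $n/4$ errors. This proves the spectral bound. The entrywise bound follows, because by Lemma~\ref{lem:prune} symmetrizing and pruning turns entrywise error $\rho$ into spectral error at most $8d\rho$. \QED

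\subsection{Parts (b) and (c)}
For a symmetric $3\times3$ matrix $X$ with $\|X\|_2<1$ and spectral projectors $P_x$, and for $y\in(-1,1)$, define
\[
\psi_y=\sum_{x,z}\frac{h[x,y,z]}{h[x,z]}\,P_xe_3e_3^\top P_z .
\]

\begin{lemma}\label{lem:alg}
(i) If $h$ is not M\"obius, then $[\psi_y]_{11}\ne0$ for some $X$ and $y$.
(ii) Let $X$ be half the adjacency matrix of the path $1$--$2$--$3$. If $h$ is not rational, then $\sum_{j\le6}\alpha_j\psi_{y_j}=\operatorname{diag}(1,1,0)$ for some real $\alpha_j$ and some $y_j\in(-1,1)$.
\end{lemma}
\noindent\textbf{Proof.}
(i) Let $X$ have distinct eigenvalues $x,z$ on $e_1\pm e_3$, and let $Xe_2=0$. Put $F_y(t)=h[g(t),y]$, $s=h(x)$ and $t=h(z)$. Then
\[
4[\psi_y]_{11}=F_y'(s)+F_y'(t)-2F_y[s,t].
\]
Suppose this always vanishes. Multiplying by $s-t$ and differentiating twice in $s$ gives $F_y'''=0$, so each $F_y$ is a polynomial of degree at most two. By the definition of $F_y$, we have $g(t)=y+(t-h(y))/F_y(t)$ on $h((-1,1))$. If $F_y$ has degree two, this rational function tends to $y$ at infinity, which can happen for at most one $y$. Any other $y$ shows that $g$, and hence $h$, is M\"obius.

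(ii) Let $(x_a,v_a)$, $a\le3$, be the eigenpairs of $X$. The $x_a$ are distinct, and $p_a=v_a^\top e_3\neq0$. The six functions $y\mapsto h[x_a,y]$ and $y\mapsto h[x_a,x_a,y]$ are linearly independent. Indeed, a dependence would read $h(y)r_1(y)=r_2(y)$, where $r_2$ is rational and $r_1$ is a nontrivial combination of the functions $(y-x_a)^{-1}$ and $(y-x_a)^{-2}$. We can therefore choose $\phi(x)=\sum_{j\le6}\alpha_jh[x,y_j]$ with
\[
\phi(x_a)=-h(x_a),\qquad\phi'(x_a)=(p_a^{-2}-1)h'(x_a).
\]
In the basis $(v_a)$, the entries of $\sum_j\alpha_j\psi_{y_j}$ are $p_ap_b\,\phi[x_a,x_b]/h[x_a,x_b]=\mathbf 1_{a=b}-p_ap_b$. This is the matrix $I-e_3e_3^\top$. \QED

\smallskip
In case (b), take $X$ and $y_1$ from (i), with $\alpha_1=1$. In case (c), take $X$, $y_j$ and $\alpha_j$ from (ii). Let $d_1=\lfloor d/20\rfloor$. Set $q=\lfloor\sqrt{d_1}\rfloor$ in case (b) and $q=d_1$ in case (c). For a small constant $\epsilon$, put $m=qd_1$ and $\eta^2=\epsilon m/T$. We must show that error $c\eta^2$ is unavoidable. Since $q^2\le m$ and $T\ge m^{3/2}$,
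\begin{equation}\label{eq:small}
q\eta^2\le\epsilon,\qquad m\eta^4\le\epsilon^2,\qquad T\eta^6\le\epsilon^3 .
\end{equation}
Below, $K$ does not depend on $\epsilon$.

\head{Base graph.}
Let $V$ consist of two roots (nodes $1$ and $2$), $q$ middle nodes, and $q$ groups of $q$ leaves. Let $U=[u_1,u_2,u_3]$ contain the normalized indicators of these three levels. Let $\Pi$ project onto the leaf vectors that sum to zero in each group.

In case (b), set $S_V=UXU^\top$. In case (c), join each root to each middle node with weight $1/(2\sqrt{2q})$, and join the $i$-th middle node to the $i$-th group of leaves with weight $1/(2\sqrt q)$. In both cases,
\[
S_VU=UX,\qquad S_V\Pi=0,\qquad\|S_V\|_2=\|X\|_2<1.
\]
For each $j$, add a pool of $\lfloor N/12\rfloor$ isolated nodes with diagonal entry $y_j$. Padding with zeros gives an $N\times N$ matrix $\bar S$.

\head{Two hypotheses.}
Under hypothesis $\pm$, select $m$ nodes uniformly without replacement from each pool $j$ with $\pm\alpha_j>0$. Each selected node $o$ independently chooses one uniform leaf from each group. Let $a_o$ be the indicator of these leaves, and join $o$ to them with weight $\beta_j=\sqrt{\epsilon|\alpha_j|/T}$. Call the resulting symmetric matrix $\Delta$. For independent copies $a,a'$ of $a_o$,
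\begin{equation}\label{eq:a}
a-u_3\in\operatorname{range}\Pi,\qquad\E aa^\top=u_3u_3^\top+\Pi/q,\qquad a^\top a'\sim\operatorname{Bin}(q,1/q).
\end{equation}

All derivatives below are taken at $\bar S$. By~\eqref{eq:dk}, $Dh[\Delta]$ only joins $V$ to the selected nodes, and its column $o$ is $\beta_jh[S_V,y_j]a_o$. The matrix $\frac12D^2h[\Delta,\Delta]$ is block diagonal. Its entry at selected nodes $o,o'$ in pools $j,j'$ is $\beta_j\beta_{j'}a_o^\top h[y_j,S_V,y_{j'}]a_{o'}$. Its block on $V$ is
\begin{equation}\label{eq:vv}
\sum_j\ \sum_{o\text{ selected in pool }j}\beta_j^2\sum_{x,z}h[x,y_j,z]\,P_xa_oa_o^\top P_z,
\end{equation}
where the $P_x$ are now the spectral projectors of $S_V$. By~\eqref{eq:a}, the mean of~\eqref{eq:vv} is $Dh[\Psi^\pm]$, where
\[
\Psi^\pm=\eta^2\sum_{j:\,\pm\alpha_j>0}|\alpha_j|\Big(U\psi_{y_j}U^\top+\frac{h[0,y_j,0]}{q\,h'(0)}\,\Pi\Big),\qquad\|\Psi^\pm\|_F\le K\eta^2 .
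\]
Under hypothesis $\pm$, the graph is
\[
S=\bar S+\Delta-\Psi^\pm+\Psi^- .
\]
The entry $S_{12}$ is deterministic under each hypothesis. By Lemma~\ref{lem:alg}, its two values differ by $\frac12\eta^2\big|\sum_j\alpha_j[\psi_{y_j}]_{11}\big|\ge c\eta^2$.

Let $\mathcal G$ be the event that $\|\Delta\|_{(4)}\le K\eta$ and that each leaf has at most $2d_1$ neighbors in each pool. By~\eqref{eq:a}, $\E\|\Delta\|_{(4)}^4\le K(\epsilon/T)^2(mq^2+m^2)\le K\eta^4$. The degree condition fails with probability at most $6q^2e^{-d_1/3}$, by Chernoff's bound. Hence $\mathbb P(\mathcal G)\ge0.99$ for $K$ and $d$ large. We condition both priors on $\mathcal G$.

On $\mathcal G$, each row of $S$ has at most $d$ nonzero entries. In case (b) this holds because $|V|\le3d_1$. In case (c) it holds because $\Psi^+-\Psi^-$ is a combination of $u_1u_1^\top+u_2u_2^\top$ and $\Pi$, which have at most $q$ nonzero entries per row. For small $\epsilon$ we also have $\|S\|_2\le1$, so $S\in\mathcal S_d$.

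\head{Second-order approximation.}
Define the reference covariance $\bar C=h(\bar S)+Dh[\Psi^-]$, which is common to both hypotheses, and
\[
C_\Delta=\bar C+Dh[\Delta]+\tfrac12D^2h[\Delta,\Delta]-Dh[\Psi^\pm].
\]
On $\mathcal G$ we have $\|\Delta\|_2\le\|\Delta\|_{(6)}\le K\eta$. Taylor's formula and Lemma~\ref{lem:calc} give $\|h(S)-C_\Delta\|_F\le K\eta^3$. By~\eqref{eq:kl}, \eqref{eq:small} and Pinsker's inequality, replacing $h(S)$ by $C_\Delta$ changes each mixture by at most $K\epsilon^{3/2}$ in total variation.

\head{Comparison with the reference.}
Fix one hypothesis. Let $\Gamma=\bar C^{-1/2}(C_\Delta-\bar C)\bar C^{-1/2}$, and let $\Gamma'$ come from an independent draw. The matrix $\bar C$ is diagonal outside $V$, so $\Gamma$ is supported on $V$ and the selected nodes. Let $O$ be the set of nodes selected in both draws, and let $k=|O|$. The block formulas above give, on $\mathcal G$,
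\[
\|\Gamma\|_2\le K\eta,\quad\|\Gamma_{VV}\|_F\le K\eta^2,\quad\|\Gamma_{VO}\|_F^2\le Kkq/T,\quad\|\Gamma_{OO}\|_F^2\le K\eta^2kq/T .
\]
Suppose both draws lie in $\mathcal G$, and restrict both matrices to $V\cup O$. By~\eqref{eq:small},
\[
T\|\Gamma\Gamma'\|_F^2\le KT\eta^2(\eta^4+kq/T)\le K\epsilon^3+Kk,\qquad T\langle\Gamma_{OO},\Gamma_{OO}'\rangle\le Kk .
\]
Column $o$ of $\Gamma_{VO}$ equals $\beta_jM_ja_o$, where $M_j$ is deterministic, has norm at most $K$, preserves $\operatorname{range}U$, and is scalar on $\operatorname{range}\Pi$. By~\eqref{eq:a}, $|(M_ja_o)^\top M_ja_o'|\le K(1+a_o^\top a_o')$. The exponent in~\eqref{eq:chi} is therefore at most $K\epsilon^3+Y_1+Y_2$, where
\[
Y_1=\tfrac T2\langle\Gamma_{VV},\Gamma'_{VV}\rangle,\qquad Y_2=K\sum_{o\in O}(1+a_o^\top a_o').
\]
We bound the exponential moments of both terms under the unconditioned law.

\head{Term 1.}
Fix the first draw in $\mathcal G$. The block $\Gamma'_{VV}$ is the centered and whitened version of~\eqref{eq:vv}. Thus $2Y_1$ is a sum of at most $6m$ independent variables $a^\top Ba-\E a^\top Ba$, each with a fixed matrix $B$ satisfying $\|B\|_F\le K\eta^2$. Each variable is bounded by $Kq\eta^2\le1$ in modulus. Moreover, by Cauchy--Schwarz and~\eqref{eq:a},
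\[
\E(a^\top Ba)^2=\langle B\otimes B,\E(aa^\top\otimes aa^\top)\rangle\le\|B\|_F^2\big(\E(a^\top a')^4\big)^{1/2}\le K\eta^4 .
\]
Using $e^t\le1+t+t^2$ for $|t|\le1$, we get $\E[\mathbf 1_{\mathcal G}e^{2Y_1}]\le e^{Km\eta^4}\le e^{K\epsilon^2}$.

\head{Term 2.}
Given the selected nodes, the variables $a_o^\top a_o'$ are independent $\operatorname{Bin}(q,1/q)$, so $\E e^{2Y_2}\le\E K^k$. In each pool the overlap is hypergeometric. Its moment generating function is at most that of $\operatorname{Bin}(m,m/\lfloor N/12\rfloor)$. Hence $\E e^{2Y_2}\le e^{Km^2/N}$.

\head{Final bound.}
By~\eqref{eq:chi} and Cauchy--Schwarz, each conditioned mixture satisfies
\[
1+\chi^2(\E\,\mathbb P_{C_\Delta}\|\mathbb P_{\bar C})\le0.99^{-2}\exp(K\epsilon^2+Km^2/N)\le1.04
\]
for $\epsilon$ small and $N\ge Kd^4$. The law of the data under either hypothesis is thus within $0.1+K\epsilon^{3/2}\le1/4$ of $\mathbb P_{\bar C}$ in total variation. The two laws are within $1/2$ of each other, while the values of $S_{12}$ differ by at least $c\eta^2$. Le Cam's two-point argument proves (b) and (c). \QED

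\section{Proof of Proposition~\ref{prop}}\label{app:mobius}
For affine $h$, the claim follows directly from~\eqref{eq:bern}. Otherwise, $h(s)=a+b/(s-s_*)$ with $b\neq0$ and $|s_*|>1$. The matrix $\Sigma=C_0-aI$ is definite, and the moduli of its eigenvalues lie in $[c,K]$. Its inverse $\Theta=(S_0-s_*I)/b$ has columns $\omega_i$ with at most $d+1$ nonzero entries. It suffices to estimate $\Theta$.

Let $\Sigma_1$ and $\Sigma_2$ be the sample covariances of two halves of the data, minus $aI$. Let $\hat\omega_i$ minimize $\|\omega\|_1$ subject to $\|\Sigma_1\omega-e_i\|_\infty\le K\tau$. By~\eqref{eq:bern}, with probability at least $1-1/(2N)$, every $\omega_i$ is feasible and $\|\Sigma_1-\Sigma\|_\infty\le K\tau$. The errors $v_i=\hat\omega_i-\omega_i$ then satisfy $\|v_i\|_1\le2\sqrt{d+1}\,\|v_i\|_2$ and
\[
c\|v_i\|_2^2\le|v_i^\top\Sigma v_i|\le K\tau\|v_i\|_1+K\tau\|v_i\|_1^2 .
\]
Since $d\tau$ is small, $\|v_i\|_2\le K\sqrt d\,\tau$. Finally,
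\[
\big(e_j^\top\hat\omega_i+e_i^\top\hat\omega_j-\hat\omega_i^\top\Sigma_2\hat\omega_j\big)-\Theta_{ij}=-v_i^\top\Sigma v_j-\hat\omega_i^\top(\Sigma_2-\Sigma)\hat\omega_j .
\]
Apply~\eqref{eq:bern} conditionally on the first half. With probability at least $1-1/(2N)$, the right side has modulus at most $K(d\tau^2+\tau)\le K\tau$ for all $i,j$. \QED

\end{document}
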